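# THE WORST-CASE COMPLEXITY OF DANIEL'S CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Introduction.** The conjugate gradient (CG) method [9] was carried over to nonlinear problems by Fletcher and Reeves [8] and by Daniel [4]. Daniel solves $J(x)=0$, where $J=\nabla f$ and $0<aI\le J_x'\le AI$, by exact line searches along directions that are conjugate for the current Hessian. With $\kappa=A/a$, his proof of global convergence shows that $O(\kappa^2\log(1/\epsilon))$ steps reduce the error in $f$ by the factor $\epsilon$. If $J_x'$ has Lipschitz constant $B$, he obtains the rate of steepest descent, with $\kappa$ in place of $\kappa^2$, very near the solution.

The still faster local rate asserted in [4, Theorem 2.1.2] was the subject of a correction [5]. Later work showed that convergence may be only linear without restarts [3], [12], and is superlinear in finite dimensions with them [2]. For the global problem, de Klerk, Glineur and Taylor [7] found the exact worst case of descent along arbitrary directions within a given angle of the gradient. Das Gupta, Freund, Sun and Taylor [6] proved global upper bounds for the Polak–Ribière and Fletcher–Reeves methods. They also computed examples, of up to four steps, on which these methods do no better than steepest descent. Neither paper restricts the variation of the Hessian. Lower bounds valid for all methods cannot exceed the order $\sqrt\kappa\log(1/\epsilon)$, which accelerated methods attain [11]. We know of no earlier lower bound for Daniel's iteration that grows faster than $\kappa$.

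We determine the worst case of this iteration, up to absolute constant factors, in terms of all three of $a$, $A$ and $B$. Measure the nonlinearity of the problem by
$$\eta=B\,a^{-3/2}\,(f(x_0)-\min f)^{1/2}.$$
When $\kappa$, $\eta$ and $1/\epsilon$ exceed an absolute constant, the worst-case number of steps has the order of
$$\kappa\log\frac1\epsilon+\kappa^2\log\Big(1+\min\Big\{\frac1\epsilon,\ \frac{\eta^{1/2}}{\kappa^{5/4}}\Big\}\Big).$$
For fixed $\epsilon$ this is $\kappa$ up to $\eta=\kappa^{1/2}$, then $\kappa^{3/4}\eta^{1/2}$ up to $\eta=\kappa^{5/2}$, and $\kappa^2$ thereafter. Thus the method keeps the complexity of steepest descent much farther from the solution than [4] guarantees. Beyond that range it can be slower than steepest descent by a factor as large as a multiple of $\kappa$, so the order of Daniel's global estimate cannot be improved.

The upper bound, in §1, is short and holds in any Hilbert space. The lower bound, in §2, uses $C^\infty$ functions of three variables and the standard first direction. Its main ingredient is an orbit of the method, periodic up to scaling, whose period can be as large as a multiple of $\kappa$.

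The results concern the iteration as Daniel stated it, with exact line searches, no restarts and no safeguard on the coefficient $b_n$. They make no claim about typical starting points.

## 1. Upper bounds.

**1.0. The iteration.** *Throughout, $f$ is twice continuously differentiable on a real Hilbert space, $J=\nabla f$, and for all $x,y$*
$$0<aI\le J_x'\le AI,\qquad \|J_x'-J_y'\|\le B\|x-y\|.\tag{1.0.1}$$
Write $r_n=-J(x_n)$, $J_n'=J_{x_n}'$ and $E_n=f(x_n)-\min f$. The iteration of [4, (2.0.1)] starts with $p_0=r_0$ and continues by
$$x_{n+1}=x_n+c_np_n,\qquad p_{n+1}=r_{n+1}+b_np_n,\qquad b_n=-\frac{\langle r_{n+1},J_{n+1}'p_n\rangle}{\langle p_n,J_{n+1}'p_n\rangle},\tag{1.0.2}$$
where $c_n$ minimizes $f(x_n+cp_n)$. If $r_n=0$ the iteration stops, and all later errors are zero. The letters $c$ and $C$ in estimates denote positive absolute constants, which may change from line to line.

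DEFINITION 1.0.1. A problem $(f,x_0)$ is *of class* $(\kappa,\eta)$ if (1.0.1) holds with $A/a\le\kappa$ and $Ba^{-3/2}E_0^{1/2}\le\eta$. We denote by $N(\kappa,\eta,\epsilon)$ the least $n$ such that $E_n\le\epsilon E_0$ for every problem of this class. We also put
$$\mu=\eta^{1/2}\kappa^{-5/4},\qquad \Lambda_1=\kappa\log(1/\epsilon),\qquad \Lambda_2=\kappa^2\log(1+\min\{1/\epsilon,\mu\}).$$

The class is unchanged by rescaling $f$ or $x$. The following facts are contained in [4, Lemmas 2.0.1, 2.0.2].

LEMMA 1.0.1. $\langle r_n,p_n\rangle=\|r_n\|^2$, $\ \langle p_n,J_n'p_n\rangle\le A\|r_n\|^2$, *and* $\|p_n\|^2\le\kappa\|r_n\|^2$.

*Proof.* The case $n=0$ is clear. For $n\ge1$ the line search gives $\langle r_n,p_{n-1}\rangle=0$, which proves the first statement. The decomposition $r_n=p_n-b_{n-1}p_{n-1}$ is $J_n'$-orthogonal, so $a\|p_n\|^2\le\langle p_n,J_n'p_n\rangle\le\langle r_n,J_n'r_n\rangle\le A\|r_n\|^2$. ∎

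**1.1. The rate of descent.** Let
$$M(t)=\min\{\kappa^2,\ \max\{\kappa,\ \kappa^{3/4}t^{1/2}\}\},\qquad \eta_n=Ba^{-3/2}E_n^{1/2}.$$

LEMMA 1.1.1. $E_{n+1}\le\big(1-\tfrac1{2M(\eta_n)}\big)E_n$.

*Proof.* By Taylor's theorem and Lemma 1.0.1, for $t>0$,
$$E_n-E_{n+1}\ge t\|r_n\|^2\Big(1-\tfrac12tA-\tfrac16t^2B\kappa^{3/2}\|r_n\|\Big).$$
Take $t=\min\{1/A,\ (B\kappa^{3/2}\|r_n\|)^{-1/2}\}$, so that the bracket is at least $1/3$. Since $\|r_n\|^2\ge2aE_n$, we obtain
$$E_n-E_{n+1}\ge\tfrac12E_n\min\{\kappa^{-1},\ \kappa^{-3/4}\eta_n^{-1/2}\}.$$
Using only $J_x'\le AI$, we also have $E_n-E_{n+1}\ge t\|r_n\|^2(1-\frac12tA\kappa)$. For $t=1/(A\kappa)$ this is at least $E_n/\kappa^2$. ∎

THEOREM 1.1.1. *For all $\kappa\ge1$, $\eta\ge0$ and $0<\epsilon\le1/2$, we have $N(\kappa,\eta,\epsilon)\le C(\Lambda_1+\Lambda_2)$.*

*Proof.* If $16^{-j-1}E_0<E_n\le16^{-j}E_0$, then $\eta_n\le4^{-j}\eta$. By Lemma 1.1.1 the number of such $n$ is at most
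$$1+2M(4^{-j}\eta)\log16\le7\kappa+7\kappa^2\min\{1,2^{-j}\mu\}.$$
Sum over $0\le j<\log_{16}(1/\epsilon)$. The sum of the terms $\min\{1,2^{-j}\mu\}$ is bounded both by $C\log(1/\epsilon)$ and by $C\log(1+\mu)$. ∎

## 2. Lower bounds.

**2.0. Running the method backwards.** *From now on the space is $\mathbb R^3$, with coordinates $(\xi,y,w)$; $K$ is large, $\delta=K^{-1/2}$, $1/2\le h\le1$, and*
$$Q=\operatorname{diag}(h,K,1),\qquad q(x)=\tfrac12\langle x,Qx\rangle.$$

DEFINITION 2.0.1. A triple $(u,x,v)$, with $u$, $v$ and $J(x)$ nonzero, is a *turn* if
$$\langle J(x),u\rangle=0,\qquad v\in\operatorname{span}\{J(x),u\},\qquad\langle u,J_x'v\rangle=0.$$

LEMMA 2.0.1. *Suppose that $u_0$ is a nonzero multiple of $J(x_0)$. Suppose also, for $0\le n<n_0$, that $x_{n+1}\in x_n+\mathbb Ru_n$ and that $(u_n,x_{n+1},u_{n+1})$ is a turn. Then $x_0,\dots,x_{n_0}$ are the iterates (1.0.2).*

*Proof.* Let $p_n$ be a nonzero multiple of $u_n$. The point $x_{n+1}$ is critical for $f$ on the search line, so it is the next iterate. The vectors $p_{n+1}$ and $u_{n+1}$ are nonzero, lie in the plane spanned by $J(x_{n+1})$ and $u_n$, and are conjugate to $u_n$. Hence they are parallel. ∎

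The first two conditions for a turn hold whenever $u$ is a nonzero multiple of the orthogonal projection of $v$ on $J(x)^\perp$. We can therefore build orbits backwards in time, by alternately projecting the direction and moving along it. The third condition is met afterwards by changing the Hessian near the iterates. Such local changes are a familiar device; see, e.g., [1]. Orbits that repeat themselves, exactly or up to a linear map, underlie the nonconvex counterexamples of [13] and [10].

**2.1. The starting procedure.** Our orbits have directions almost perpendicular to the gradient. The next lemma reaches such a state in two steps from a standard start.

LEMMA 2.1.1. *Let $z=(\delta X,\delta^2Y,1)$ and $u=(1,\delta P,\delta V)$, where $|X|,|Y|,|V|\le4$ and $1/8\le|P|\le2$. If $K$ exceeds an absolute constant, there are $x_0,x_1,v\in\mathbb R^3$ and a smooth function $g(\xi,w)$ with the following properties.*

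*(i) $g=0$ for $|\xi|\le10$, and $\|g''\|\le1/10$, $\|g'''\|\le C$ everywhere.*

*(ii) If $f=q+g$ for $|\xi|>5$, then $f(x_0)\le C$, the vector $v$ is a nonzero multiple of $J(x_0)$, $x_1\in x_0+\mathbb Rv$, the triple $(v,x_1,u)$ is a turn, and $z\in x_1+\mathbb Ru$.*

*Proof.* Let $T\ge200$ be an absolute constant, to be fixed below; the $O$-terms may depend on it. Put $x_1=z+Tu$. Then
$$Qx_1=\big(hT+O(\delta),\ TP/\delta+O(1),\ 1+O(\delta)\big),\qquad\langle u,Qx_1\rangle=T(h+P^2)+O(\delta).$$
The projection of $u$ on $(Qx_1)^\perp$ is therefore
$$v=\big(1+O(\delta^2),\ -\delta h/P+O(\delta^2),\ O(\delta)\big),$$
and $\langle u,Qv\rangle=O(\delta)$.

Write $x_i=(\xi_i,y_i,w_i)$. Let $g_1$ be $\frac12\theta(\xi-\xi_1)^2$ times a cutoff that equals $1$ near $(\xi_1,w_1)$ and is supported in the unit disc about that point. For a suitable $\theta=O(\delta)$, the vectors $u$ and $v$ are conjugate for the Hessian of $q+g_1$ at $x_1$. The gradient there is still $Qx_1$.

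Next put $\alpha=T(h+P^2)$ and $x_0=x_1+T'v$, choosing $T'$ so that $Qx_0$ and $\alpha v$ have the same second component. This requires $y_0=O(\delta^3)$, and gives $T'=TP^2/h+O(\delta)$. Consequently $\xi_0=\alpha/h+O(\delta)$, $w_0=1+O(\delta)$, and
$$\alpha v-Qx_0=\big(O(\delta),\ 0,\ -1+O(\delta)\big).$$
Take the affine function of $(\xi,w)$ that has this gradient and vanishes at $(\xi_0,w_0)$. Let $g_0$ be its product with a fixed cutoff, equal to $1$ near that point and scaled to the disc of radius $T/200$ about it. For small $\delta$ we have $\|g_0''\|\le C/T$, with $C$ independent of $T$. Fix $T$ so that this is at most $1/10$.

Since $T'\ge T/64-O(\delta)$, the two discs are disjoint, and both lie in $\xi>10$. The function $g=g_0+g_1$ has the stated properties, with $J(x_0)=\alpha v$ and $f(x_0)=q(x_0)\le C$. ∎

**2.2. A spiral.** The term $\Lambda_1$ comes from an orbit on a quadratic of the type found by Crowder and Wolfe [3] and studied by Powell [12]. We include the calculation because we need its dependence on $K$.

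PROPOSITION 2.2.1. *If $\kappa$, $\eta$ and $1/\epsilon$ exceed an absolute constant, there is a $C^\infty$ problem of class $(\kappa,\eta)$ on $\mathbb R^3$ that needs at least $c\Lambda_1$ steps to reach $E_n\le\epsilon E_0$.*

*Proof.* Take $h=1$ and $K=\kappa/2$. Define $\rho\in(0,1)$, $\varphi\in(0,\pi/2)$ and $\nu$ by
$$K=\frac{(1+\rho)^2}{1-\rho},\qquad\cos\varphi=\frac{1+\rho}2,\qquad\nu=\frac{1-\rho}{2(1+\rho)}.$$
For integer $n$ put
$$z_n=\rho^n\big(\sin n\varphi,\ (-1)^n\delta\sqrt\nu,\ \cos n\varphi\big),\qquad v_n=z_{n+1}-z_n.$$
Substitution gives $v_n=\rho^2v_{n-1}-(1-\rho)Qz_n$. It also gives, for $k=0,1,2$,
$$\langle z_n,Qz_{n+k}\rangle=\rho^{2n+k}\big(\cos k\varphi+(-1)^k\nu\big)=(1+\nu)\rho^{2n+2k}.$$
Hence $Qz_n$ and $Qz_{n+1}$ are both orthogonal to $v_{n-1}$. It follows that $(v_{n-1},z_n,v_n)$ is a turn for $q$.

As $K\to\infty$ we have $1-\rho\sim4\delta^2$, $\varphi\sim2\delta$ and $\nu\sim\delta^2$. Thus $z_0=(0,\delta^2Y,1)$ and $v_{-1}$ is parallel to $(1,\delta P,\delta V)$, where $(Y,P,V)\to(1,1,-1)$. Apply Lemma 2.1.1 to these data, and let $f=q+g$. We may take $a=1/2$, $A=K$ and $B\le C$, and we have $E_0\le C$. The points $z_n$ with $n\ge0$ lie in $|\xi|\le1$, so Lemma 2.0.1 gives $x_{n+2}=z_n$. Therefore $E_{n+2}\ge\frac12\rho^{2n}\ge\frac12e^{-10n/K}$. ∎

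**2.3. A zigzag orbit.** For the term $\Lambda_2$ we make the iterates hop $L$ times across a narrow crease of $f$, whose curvature is not seen by the Hessians at the iterates. The directions stay almost perpendicular to the gradient as long as the gradient has a sizable component along the stiff $y$-axis. That component decays during the hopping. One long step, to a second crease, restores it.

*In §§2.3 and 2.4, $L$ is an odd integer and $\omega=1/L+L/K$ is smaller than a suitable absolute constant. All $O$-constants are absolute.* Note that $L^{-2}+\delta^2=\omega/L$.

For $w>0$ write points as $x=w(\delta X,\delta^2Y,1)$, and write directions as $u=(1,\delta P,\delta V)$. For an even function $\Phi$, consider
$$\hat f(x)=\tfrac12Ky^2+w^2\big(\tfrac12+\delta^2\Phi(X)\big).$$
This function is homogeneous of degree two and invariant under $R=\operatorname{diag}(-1,-1,1)$. Its gradient is
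$$w(\delta G,\ Y,\ D),\qquad G=\Phi'(X),\qquad D=1+\delta^2\big(2\Phi(X)-X\Phi'(X)\big).$$
Thus $u$ is orthogonal to the gradient exactly when
$$G+YP+DV=0.\tag{2.3.1}$$
For bounded data and small $\delta$, equation (2.3.1) and the value of $P-YV$ determine $(P,V)$ uniquely.

The two backward operations are explicit. First, moving from $x$ along $u$ until $X$ takes the value $X^*$ gives
$$w^*=w(1+\delta^2tV),\qquad Y^*=\frac{Y+tP}{1+\delta^2tV},\qquad t=\frac{X^*-X}{1-\delta^2X^*V}.\tag{2.3.2}$$
Second, project $u$ on the orthogonal complement of the gradient at $x$, and normalize the first component to $1$. This replaces $(P,V)$ by
$$\frac{(P-\theta Y,\ V-\theta D)}{1-\delta^2\theta G},\qquad\theta=\frac{G+YP+DV}{\delta^2G^2+Y^2+D^2}.\tag{2.3.3}$$
For bounded data, *the projection changes $P-YV$ by only $O(\delta^2)$.*

We now choose the data. Put
$$\tau=\int_{1/7}^1\frac{1+Y^2}{Y}\,dY,\qquad d=\frac{\tau}{3L},\qquad d_j=d\Big(1+\frac jL\Big),\qquad\tau_j=d_j+d_{j+1},\qquad s_j=(-1)^j.$$
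Then $\sum_{j=0}^{L-1}\tau_j=\tau$. Let $(\ell,m)$ be parameters within $1/20$ of $(8/7,2)$, and let $h=(m-1)/\ell$. Define
$$X_j=\ell+s_jd_j\quad(0\le j\le L),\qquad X_{L+1}=-X_0,\qquad t_j=X_{j+1}-X_j.$$
Thus $t_j=-s_j\tau_j$ for $j<L$, while $t_L=-2\ell+O(1/L)$.

Fix a smooth convex function $\sigma$ with $\sigma(s)=s+|s|$ for $|s|\ge1/2$. In this subsection $\Phi$ is
$$\Phi_0(X)=\tfrac12hX^2+d\,\sigma\Big(\frac{|X|-\ell}{d}\Big).$$
The creases are at $X=\pm\ell$, and
$$\Phi_0'(X_j)=m+s_j+O(1/L)\qquad(0\le j\le L).\tag{2.3.4}$$

We define points $z_j=w_j(\delta X_j,\delta^2Y_j,1)$ and directions $u_j=(1,\delta P_j,\delta V_j)$ for $0\le j\le L+1$. The index $j$ increases backwards in time. Start with $w_0=1$ and $Y_0=1/7$, and determine $u_0$ by (2.3.1) and $P_0=Y_0(V_0+m)$. Obtain $z_{j+1}$ by moving from $z_j$ along $u_j$ to $X=X_{j+1}$. Obtain $u_{j+1}$ by projecting $u_j$ at $z_{j+1}$.

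LEMMA 2.3.1. *The recursion is well defined and depends continuously on $(\ell,m)$. For $0\le j\le L$ we have $1/7-O(\omega)\le Y_j\le1+O(\omega)$ and*
$$P_j=-\frac{s_jY_j}{1+Y_j^2}+O(\omega),\qquad V_j=-m-\frac{s_j}{1+Y_j^2}+O(\omega).\tag{2.3.5}$$
*Moreover $Y_{j+1}-Y_j=O(1/L)$ for $j<L$, and $Y_L=1+O(\omega)$.*

*Proof.* Let $W_j=V_j+m$ and $Z_j=P_j-Y_jW_j$, so that $Z_0=0$. We argue inductively while $|Y_j|,|Z_j|\le2$. Equations (2.3.1) and (2.3.4) give
$$P_j=\frac{Z_j-s_jY_j}{1+Y_j^2}+O(1/L),\qquad W_j=-\frac{s_j+Y_jZ_j}{1+Y_j^2}+O(1/L).\tag{2.3.6}$$
In particular all data are bounded, so the next step is defined. By (2.3.2) and (2.3.3),
$$Y_{j+1}=Y_j+t_jP_j+O(\delta^2),$$
$$Z_{j+1}=P_j-Y_{j+1}W_j+O(\delta^2)=Z_j-t_jP_jW_j+O(\delta^2).$$
For $j<L$, substitution of (2.3.6) yields
$$Y_{j+1}-Y_j=\tau_j\,\frac{Y_j-s_jZ_j}{1+Y_j^2}+O(\omega/L),$$
$$Z_{j+1}-Z_j=\tau_j\,\frac{s_jY_j(1-Z_j^2)-Z_j(1-Y_j^2)}{(1+Y_j^2)^2}+O(\omega/L).$$

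One step changes $(Y_j,Z_j)$ by $O(1/L)$ and $\tau_j$ by $O(L^{-2})$. The terms containing $s_j$ therefore cancel over two consecutive steps, up to $O(\omega/L)$. So a double step is an Euler step of length $\tau_j+\tau_{j+1}$, with local error $O(\omega/L)$, for the system
$$\dot Y=\frac{Y}{1+Y^2},\qquad\dot Z=-\frac{Z(1-Y^2)}{(1+Y^2)^2}.$$
The solution starting at $(1/7,0)$ has $Z\equiv0$, and $Y$ increases to $1$ in time $\tau$.

By the discrete Gronwall inequality, $(Y_j,Z_j)$ is within $O(\omega)$ of this solution at time $\sum_{i<j}\tau_i$. This holds first for even $j$, and then for odd $j$ by taking one more step. For small $\omega$ it maintains the inductive bounds, and (2.3.5) follows from (2.3.6). The final step, from $L$ to $L+1$, also has bounded data. All denominators stay away from zero, which gives continuity. ∎

LEMMA 2.3.2. *There is a choice $(\ell,m)=(8/7,2)+O(\omega)$ for which*
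$$z_{L+1}=\lambda Rz_0,\qquad u_{L+1}=-Ru_0,\qquad\lambda>1.$$
*Furthermore $|\log w_j|\le C\delta^2$ for $0\le j\le L+1$; in particular $\log\lambda\le C\delta^2$.*

*Proof.* Since $L$ is odd, Lemma 2.3.1 gives
$$(P_0,V_0)=\Big(-\frac7{50},\ -m-\frac{49}{50}\Big)+O(\omega),\qquad(P_L,V_L)=\Big(\frac12,\ \frac12-m\Big)+O(\omega).\tag{2.3.7}$$
By (2.3.2), $Y_{L+1}=1-\ell+O(\omega)$. Consider the continuous functions of $(\ell,m)$
$$\Theta_1=Y_{L+1}+\tfrac17,\qquad\Theta_2=(P_{L+1}-Y_{L+1}V_{L+1})-(P_0+Y_{L+1}V_0).$$
In the first bracket of $\Theta_2$ we may replace $(P_{L+1},V_{L+1})$ by $(P_L,V_L)$, with error $O(\delta^2)$. Hence, uniformly in the parameters,
$$\Theta=\Theta^0+O(\omega),\qquad\Theta^0(\ell,m)=\Big(\frac87-\ell,\ \ \frac{16}{25}-(\ell-1)\Big(2m+\frac{12}{25}\Big)\Big).$$
The map $\Theta^0$ vanishes at $(8/7,2)$ and has a nonsingular Jacobian there. Apply Brouwer's theorem to $(\Theta^0)^{-1}\circ(\Theta^0-\Theta)$ on a small disc about that point. It gives a zero of $\Theta$ within $O(\omega)$ of $(8/7,2)$.

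At this zero, $\Theta_1=0$ says that $z_{L+1}=\lambda Rz_0$ with $\lambda=w_{L+1}$. By symmetry, $-Ru_0=(1,\delta P_0,-\delta V_0)$ is orthogonal to the gradient at $z_{L+1}$, as is $u_{L+1}$. The equation $\Theta_2=0$ says that these two directions have the same value of $P-Y_{L+1}V$. They are therefore equal.

Finally $\sum_{i\le L}|t_i|\le C$, so (2.3.2) gives
$$\log w_j=\delta^2\sum_{i<j}t_iV_i+O(\delta^4)=O(\delta^2).$$
Since $\sum_{i<L}t_i=O(1/L)$, formula (2.3.5) gives
$$\sum_{i\le L}t_iV_i=\sum_{i<L}\frac{\tau_i}{1+Y_i^2}+\ell(2m-1)+O(\omega)>1.$$
Thus $\lambda>1$. ∎

We fix these parameters, so that $h=7/8+O(\omega)$. We extend the orbit to all integers $j$ by
$$z_{j+L+1}=\lambda Rz_j,\qquad u_{j+L+1}=-Ru_j.$$
Then $z_{j+1}\in z_j+\mathbb Ru_j$ for every $j$. The third coordinates satisfy
$$\exp\big(-C\delta^2(1+n/L)\big)\le w_{-n}<2\qquad(n\ge0).\tag{2.3.8}$$

**2.4. Conjugacy and the global function.** We next adjust the Hessian along the orbit. Periodicity means that only $L+1$ values of $\Phi''$ need to be prescribed, however long the orbit is followed.

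LEMMA 2.4.1. *There is a smooth even function $\Phi=\frac12hX^2+\Psi$ such that $(u_j,z_j,u_{j-1})$ is a turn of $\hat f$ for every integer $j$. It satisfies*
$$\tfrac1{60}\le\Phi''\le CL,\qquad|\Psi'|\le C,\qquad|\Psi'''|\le CL^2.$$
*Also $\Psi=0$ near $0$, and $\Psi=2(|X|-\ell)$ for $|X|\ge2$.*

*Proof.* With $e=(1,-\delta X)^T$, the Hessian of $w^2\delta^2\Phi(X)$ in the variables $(\xi,w)$ is
$$\Phi''\,ee^T+\begin{pmatrix}0&\delta\Phi'\\ \delta\Phi'&2\delta^2(\Phi-X\Phi')\end{pmatrix}.\tag{2.4.1}$$
Suppose that $\Phi$ and $\Phi_0$ have the same values and first derivatives at all $X_j$. Then the orbit is unchanged, and the first two conditions for a turn hold. For $1\le j\le L+1$ the third condition reads
$$\Phi''(X_j)(1-\delta^2X_jV_{j-1})(1-\delta^2X_jV_j)+P_{j-1}P_j+O(\delta^2)=0,$$
where the last term does not depend on $\Phi''(X_j)$. It thus prescribes a value $\Phi''(X_j)=h_j=-P_{j-1}P_j+O(\delta^2)$.

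By Lemma 2.3.1,
$$h_j=\Big(\frac{Y_j}{1+Y_j^2}\Big)^2+O(\omega)\qquad(1\le j\le L),$$
which is within $O(\omega)$ of the interval $[49/2500,\,1/4]$. Since $P_{L+1}=P_0$, (2.3.7) gives $h_{L+1}=7/100+O(\omega)$. Hence $1/60\le h_j\le1/3$ in all cases.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=\chi'(0)=0$, $\chi''(0)=1$ and $|\chi''|\le1$. To construct it, let $\chi''$ be an even narrow peak at $0$, with small corrections elsewhere that make $\int_0^1\chi''$ and $\int_0^1s\chi''(s)\,ds$ vanish. Put $\beta=d/L$ and
$$\Phi(X)=\Phi_0(X)-\sum_{j=1}^{L+1}(h-h_j)\,\beta^2\,\chi\Big(\frac{|X|-|X_j|}{\beta}\Big).$$

The numbers $|X_1|,\dots,|X_{L+1}|$ are at least $2\beta$ apart and at least $d$ from $\ell$. So the added terms have disjoint supports, on which $\Phi_0''=h$. It follows that $\Phi$ has the required values and first two derivatives at each $X_j$. On the $j$th support $\Phi''\ge h_j$, and elsewhere $\Phi''\ge h$. The upper bounds follow from $d^{-1}\le CL$ and $\beta^{-1}\le CL^2$. Homogeneity and symmetry give the turns for all remaining $j$. ∎

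The function $\hat f$ is defined only for $w>0$, and its third derivatives are unbounded as $w\to0$. We remove both defects by a cutoff.

PROPOSITION 2.4.1. *There is an absolute constant $C_1$ with the following property. Let $L$ be odd, $C_1\le L\le K/C_1$, and $0<\gamma\le1/2$. Then there are $f\in C^\infty(\mathbb R^3)$ and $x_0$ for which (1.0.1) holds with*
$$a=\frac1{100},\qquad A=K,\qquad B\le\frac{C_1L^2\sqrt K}{\gamma},$$
*and for which $E_0\le C_1$ and*
$$E_n\ge\gamma^2/200\qquad\text{for }\ 0\le n\le cKL\log(1/\gamma).$$

*Proof.* Write $\hat f=q+U$, where $U(\xi,w)=\delta^2w^2\Psi(X)$. Choose a smooth cutoff $\zeta=\zeta_1(\xi/w)\zeta_2(w)$, with values in $[0,1]$, such that

- $\zeta=1$ when $|\xi|\le w/2$ and $\gamma/2\le w\le2$;
- $\zeta=0$ unless $|\xi|\le w$ and $\gamma/4\le w\le3$;
- its derivatives of order $k\le3$ are bounded by $Cw^{-k}$.

By (2.3.7), the point $z_0$ and the direction $u_0$ satisfy the hypotheses of Lemma 2.1.1. Take $g$ and $x_0$ from that lemma, and set
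$$f=q+\zeta U+g.$$
The supports of $\zeta$ and $g$ are disjoint, and $f=q$ near the origin.

On the support of $\zeta$ we have $|X|\le1/\delta$ and $\|\nabla X\|\le C/(\delta w)$. Lemma 2.4.1 and formula (2.4.1), applied to $\Psi$, give there
$$|U|\le C\delta w^2,\qquad\|U'\|\le C\delta w,\qquad U''=\Psi''ee^T+O(\delta),\qquad\|U'''\|\le\frac{CL^2}{\delta w}.$$
Consequently
$$(\zeta U)''=\zeta\Psi''ee^T+O(\delta),\qquad\|(\zeta U)'''\|\le\frac{CL^2}{\delta\gamma}.$$
Wherever $\Psi''\ne0$ we have $e=(1,O(\delta))^T$, and everywhere $\Psi''\ge1/60-h$. The $(\xi,w)$ block of the Hessian of $f$ therefore has eigenvalues between $1/60-O(\delta)$ and $CL$ on the support of $\zeta$. Off that support they lie between $2/5$ and $11/10$. The remaining diagonal entry is $K$, and there are no mixed terms in $y$.

For large $C_1$ this proves (1.0.1) with the stated constants. The minimum of $f$ is $f(0)=0$, so $E_0\le C$.

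By (2.3.8), $\gamma\le w_{-n}<2$ for $0\le n\le cKL\log(1/\gamma)$. For these $n$, the function $f$ agrees with $\hat f$ near $z_{-n}$. Lemmas 2.0.1, 2.1.1 and 2.4.1 now give $x_{n+2}=z_{-n}$. Hence
$$E_n\ge E_{n+2}\ge\tfrac12a\|z_{-n}\|^2\ge\gamma^2/200.\qquad∎$$

**2.5. The exact order of the complexity.** We can now prove the main theorem.

THEOREM 2.5.1. *There are positive absolute constants $c$, $C$, $C_0$ such that, whenever $\kappa\ge C_0$, $\eta\ge C_0$ and $0<\epsilon\le1/C_0$,*
$$c(\Lambda_1+\Lambda_2)\le N(\kappa,\eta,\epsilon)\le C(\Lambda_1+\Lambda_2).$$
*The lower bound holds already for $C^\infty$ functions on $\mathbb R^3$.*

*Proof.* Theorem 1.1.1 is the upper bound, and Proposition 2.2.1 gives $N\ge c\Lambda_1$. It remains to prove $N\ge c\Lambda_2$. Put
$$K=\frac\kappa{100},\qquad\gamma=\max\Big\{\epsilon^{1/4},\ \frac1{2+\mu}\Big\},\qquad L_*=c_1\kappa\min\{1,\mu\},$$
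where $c_1$ is a small absolute constant. For large $C_0$ we have $\gamma\le1/2$ and $\gamma^2/200>C_1\epsilon$.

Suppose first that $L_*<C_1+2$. Since $\kappa\ge C_0$, this forces $\mu\le C/\kappa$. Then $\Lambda_2\le\kappa^2\mu\le C\Lambda_1$, and there is nothing more to prove.

Otherwise let $L$ be the largest odd integer not exceeding $L_*$. For small $c_1$ we have $C_1\le L\le K/C_1$. Since $\min\{1,\mu\}^2\le3\mu^2/(2+\mu)\le3\mu^2\gamma$,
$$\frac{L^2\sqrt K}{\gamma}\le3c_1^2\kappa^{5/2}\mu^2=3c_1^2\eta.$$
For small $c_1$ the problem of Proposition 2.4.1 is therefore of class $(\kappa,\eta)$. It has $E_n>\epsilon E_0$ throughout the range stated there, so
$$N\ge c\kappa^2\min\{1,\mu\}\cdot\min\{\tfrac14\log(1/\epsilon),\ \log(2+\mu)\}.$$
If $\mu\le1$, this is at least $c\kappa^2\mu\ge c\Lambda_2$. If $\mu>1$, it is directly comparable with $\Lambda_2$. ∎

COROLLARY 1. *Fix $\epsilon\le1/C_0$, and let $\kappa,\eta\ge C_0$. Up to factors depending only on $\epsilon$,*
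$$N(\kappa,\eta,\epsilon)\asymp\begin{cases}\kappa,&\eta\le\kappa^{1/2},\\ \kappa^{3/4}\eta^{1/2},&\kappa^{1/2}\le\eta\le\kappa^{5/2},\\ \kappa^2,&\eta\ge\kappa^{5/2}.\end{cases}$$

COROLLARY 2. *If $\kappa\ge C_0$ and $\epsilon\le1/C_0$, there is a $C^\infty$ function on $\mathbb R^3$, with $A/a\le\kappa$, on which (1.0.2) needs at least $c\kappa^2\log(1/\epsilon)$ steps from a suitable starting point.*

*Proof.* Take $\eta=\kappa^{5/2}\epsilon^{-2}$ in Theorem 2.5.1. ∎

Steepest descent with exact line searches satisfies $E_{n+1}\le(1-1/\kappa)E_n$ whatever the value of $\eta$; see [7] for the exact factor. In the range of Corollary 1, Daniel's method therefore matches the order of that guarantee if and only if $\eta=O(\sqrt\kappa)$. By comparison, the hypothesis of [4, Theorem 2.1.1], with $a=1$, forces $\eta$ to tend to zero as $\kappa$ grows.

The examples extend to any Hilbert space of dimension greater than three: add half the squared norm of the remaining coordinates, and start with those coordinates equal to zero. The iterates are unchanged. Thus the lower bound also applies to the method restarted every $k$ steps in $\mathbb R^k$, provided $k$ exceeds the number of steps in that bound.

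## REFERENCES

[1] Y. ARJEVANI AND O. SHAMIR, *Oracle complexity of second-order methods for finite-sum problems*, arXiv:1611.04982.

[2] A. I. COHEN, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal., 9 (1972), pp. 248–259.

[3] H. CROWDER AND P. WOLFE, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972), pp. 431–433.

[4] J. W. DANIEL, *The conjugate gradient method for linear and nonlinear operator equations*, SIAM J. Numer. Anal., 4 (1967), pp. 10–26.

[5] ———, *A correction concerning the convergence rate for the conjugate gradient method*, SIAM J. Numer. Anal., 7 (1970), pp. 277–280.

[6] S. DAS GUPTA, R. M. FREUND, X. A. SUN AND A. TAYLOR, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[7] E. DE KLERK, F. GLINEUR AND A. B. TAYLOR, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017), pp. 1185–1199.

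[8] R. FLETCHER AND C. M. REEVES, *Function minimization by conjugate gradients*, Comput. J., 7 (1964), pp. 149–154.

[9] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[10] W. F. MASCARENHAS, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program., 99 (2004), pp. 49–61.

[11] YU. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] M. J. D. POWELL, *Some convergence properties of the conjugate gradient method*, Math. Program., 11 (1976), pp. 42–49.

[13] ———, *Nonconvex minimization calculations and the conjugate gradient method*, Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, Springer, Berlin, 1984, pp. 122–141.
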